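\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Constraint Guided Gradient Descent: Stationary Points on Every Closed Feasible Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint Guided Gradient Descent (\texttt{CGGD}) trains a model under hard inequality constraints by adding a rescaled step towards the feasible region to each gradient step. Its known guarantee is that some sequence of step sizes leads to a feasible point, with no statement about the loss at that point. It is shown here that stationarity cannot be added to this guarantee: for a strongly convex loss in three variables, every sequence of step sizes can fail. The obstruction disappears if the constraint step is skipped whenever it is longer than the distance to the feasible region. With this tolerance and explicit step sizes, all accumulation points are feasible and Mordukhovich stationary, for every closed feasible region and without any constraint qualification. The root mean square residual over $K$ iterations is $O(K^{-1/3})$, uniformly in the dimension and the region, and no step sizes improve this order. Under the Kurdyka--\L{}ojasiewicz property, bounded iterates converge to a single stationary point. Stationarity is also obtained for mini-batch gradients, and for the original method on regular regions.
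\end{abstract}

\section{Introduction}

Domain knowledge about a learning task can often be written as inequalities that the model has to satisfy. Van Baelen and Karsmakers \cite{CGGD} introduced \texttt{CGGD} to impose such inequalities during training. The method needs no tuned penalty weight, and the constraints need not be differentiable. Its main theorem \cite[Theorem 2]{CGGD} asserts that there exist step sizes for which the iterates converge to a point in the closure of the feasible region. No rate is given, and the limit is not claimed to satisfy an optimality condition. This work supplies both, while still allowing an arbitrary closed feasible region.

Related guarantees come from two families of methods. The first family uses subgradients of the constraints or of an exact penalty. The switching method of Polyak \cite{Polyak} belongs to it, and the tolerance used below is borrowed from that line of work. Its non-convex analyses \cite{JiaGrimmer,HuangLin} need weakly convex constraints, and the recent penalty method of \cite{Deng} needs a lower bound on the slope of a smooth constraint. For semialgebraic functions, bounded subgradient sequences accumulate at Clarke critical points \cite{DDKL} and converge for step sizes $1/j$ \cite{LaiSong}. Chzhen and Schechtman \cite{CS} obtain a mean square rate $K^{-2/(3k+8)}$ for a stratified stationarity measure, where $k$ can be as large as the dimension. These results allow a non-smooth loss, but all of them restrict the geometry of the problem.

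The second family projects onto the feasible region in each iteration. Projected gradient descent works on every closed set \cite{ABS,Pauwels,OW}, with a faster rate and a stronger form of stationarity than are obtained here. However, its analysis rests on feasible iterates with decreasing loss. \texttt{CGGD} uses only a unit direction towards the region, and its iterates have neither property.

This work contributes: (a) a proof that \texttt{CGGD} with a tolerance of one step reaches stationarity on every closed region, with a dimension-free rate and a criterion for convergence of the whole sequence, (b) examples showing that the tolerance cannot be removed and that the rate cannot be improved, whatever the step sizes, and (c) guarantees for the original method on regular regions and for mini-batch training.

\section{Constraint Guided Gradient Descent}
\label{sec:CGGD}

The task is to minimise a differentiable loss $L:\mathbb{R}^n\to\mathbb{R}$ over the \textbf{feasible region}
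\[
F=\{w\in\mathbb{R}^n \mid C_i(w)\le 0 \text{ for } i=1,\dots,N\}.
\]
Throughout, $F$ is non-empty and closed, which is exactly what is needed for shortest paths to $F$ to exist. Let $d(w)$ be the Euclidean distance from $w$ to $F$. For an iterate $w_j$, let $p_j$ be any nearest point in $F$, and put
\[
d_j=d(w_j),\qquad \nu_j=\frac{w_j-p_j}{d_j},\qquad g_j=\nabla L(w_j),\qquad m_j=\max\{\varepsilon,\|g_j\|\},
\]
where $\varepsilon>0$ is fixed and $\nu_j=0$ if $d_j=0$. The update step is
\begin{equation}\label{eq:update}
w_{j+1}=w_j-\eta_j\,(g_j+s_j\,\rho\, m_j\,\nu_j),\qquad \eta_j=h_j/m_j .
\end{equation}
Here $\rho>1$ is the rescale factor, which equals $1.5$ in \cite{CGGD}. The step size $\eta_j$ is specified through the length $h_j>0$, and $s_j\in\{0,1\}$ switches the constraint step on or off. Fix $\beta\ge\rho$. Two rules for the switch are considered.
\begin{itemize}
\item The \textbf{original rule} of \cite{CGGD}: $s_j=1$ if and only if $d_j>0$.
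\item The \textbf{tolerant rule}: $s_j=0$ if $d_j<\rho h_j$, and $s_j=1$ if $d_j>\beta h_j$. In between, either value is allowed.
\end{itemize}
The constraint step has length $\rho h_j$, so the tolerant rule has to depart from the original one only when this step would pass beyond $p_j$. The distance is needed only up to a constant factor. Indeed, if a measure of violation $v$ satisfies $c_1d\le v\le c_2d$ with $c_1>0$, then the test $v(w_j)\ge c_2\rho h_j$ is a tolerant rule with $\beta=\rho c_2/c_1$.

A vector $\xi$ is a proximal normal at $q\in F$ if $q$ is a nearest point of $q+t\xi$ for some $t>0$. Equivalently, there is a $c\ge0$ with $\ip{\xi}{y-q}\le c\|y-q\|^2$ for all $y\in F$. These vectors form a cone $\mathcal N(q)$. The quality of a point $w$ is measured by the \textbf{residual}
\[
R(w)=\inf_{q\in F}\big(\|w-q\|+\sigma(q)\big),\qquad \sigma(q)=\operatorname{dist}\big(-\nabla L(q),\mathcal N(q)\big).
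\]
The function $R$ is $1$-Lipschitz and $R\ge d$. It vanishes at $w$ exactly when $w\in F$ and $-\nabla L(w)$ is a limit of proximal normals at points tending to $w$. This is Mordukhovich stationarity, called \textbf{stationarity} below. It holds at every local minimiser and implies Clarke stationarity. For $C^1$ constraints with the Mangasarian--Fromovitz qualification it is the KKT condition \cite[Chapter 6]{RW}.

In \cite{CGGD}, the loss has a Lipschitz gradient and satisfies unspecified conditions under which gradient descent converges. Only the following is used here.

\begin{Assumption}\label{ass}
The loss $L$ is bounded from below and $\nabla L$ is $M$-Lipschitz, with $M>0$.
\end{Assumption}

Convergence of the whole sequence uses one more notion. The problem has the Kurdyka--\L{}ojasiewicz (KL) property if for each $\bar w\in F$ there are $t_0>0$ and a continuous concave function $\varphi$ on $[0,t_0)$, with $\varphi(0)=0$ and a continuous derivative $\varphi'>0$ on $(0,t_0)$, such that
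\begin{equation}\label{eq:KL}
\varphi'\big(L(q)-L(\bar w)\big)\,\sigma(q)\ge1
\end{equation}
for all $q\in F$ near $\bar w$ with $0<L(q)-L(\bar w)<t_0$. This holds whenever $L$ and $F$ are semialgebraic, or more generally definable in the same o-minimal structure \cite{BDLS,ABS}.

\begin{theorem}\label{thm:main}
Let $F\subseteq\mathbb{R}^n$ be any non-empty closed set and let $w_0\in\mathbb{R}^n$.
\begin{enumerate}
\item[(i)] Under either rule, if $(\beta+\rho)h_{j+1}\ge(\beta+1)h_j$ for all $j$, then
\[
d_j\le\max\Big\{d_0-(\rho-1)\sum_{i<j}h_i,\ (\beta+\rho)h_j\Big\}.
\]
\end{enumerate}
Suppose further that Assumption \ref{ass} holds and that the tolerant rule is used.
\begin{enumerate}
\item[(ii)] If $\sum_{j<K}h_j^3\le S$, then $\sum_{j<K}h_jR(w_j)^2\le B$, where $B$ depends only on $M,\varepsilon,\rho,\beta,S$ and on upper bounds for $d_0$ and $L(w_0)-\inf L$. In particular, $h_j=K^{-1/3}$ gives
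\[
\frac1K\sum_{j<K}R(w_j)^2\le B\,K^{-2/3}.
\]
\item[(iii)] If $\sum_j h_j=\infty$ and $\sum_j h_j^3<\infty$, then $R(w_j)\to0$ and $L(w_j)$ converges. Hence every accumulation point is feasible and stationary.
\item[(iv)] If $h_j=h_0(j+1)^{-\gamma}$ with $\frac12<\gamma\le1$, the iterates are bounded and the KL property holds, then $w_j$ converges to a feasible stationary point.
\end{enumerate}
\end{theorem}

Part (i) already contains \cite[Theorem 2]{CGGD}, with explicit step sizes, a linear rate and no condition on the differentiable loss. To see this, take $\beta=\rho=1.5$ and $h_j=h_0(5/6)^j$ with $h_0>d_0/3$. Then $d_j\le3h_j$ and $\|w_{j+1}-w_j\|\le2.5h_j$, so $w_j$ lies within $15h_j$ of a feasible limit. Parts (ii)--(iv) add that the loss is optimised as well. The boundedness in (iv) is automatic if $F$ is bounded or $L$ is coercive.

The proof (Appendix \ref{app:main}) tracks the largest loss on the ball with centre $w_j$ that just touches $F$. A constraint step that does not pass $p_j$ replaces this ball by a smaller one inside it. A gradient step can enlarge the ball, but only in directions in which the loss does not grow to first order. Neither fact depends on the shape of $F$.

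A planar example shows the effect of the tolerance. Let $\rho=1.5$, $\varepsilon\le1$, $h_j=1/(j+1)$, $L(x,y)=y+y^2/2$ and $F=\{2y\ge\sqrt5|x|\}\cup\{x=0\}$. At $(x,0)$ with $x\neq0$ the direction is $\nu=(\sqrt5\operatorname{sign}x,-2)/3$, so $g+\rho m\nu$ is horizontal. For all but countably many starting points on the $x$-axis, the original rule therefore stays on this axis and converges to the origin, which is not stationary. In contrast, $\sigma\ge\sqrt5/3$ on the wedge and $\sigma=|1+y|$ on the rest of $F$. By (iii), the tolerant rule converges to the global minimiser $(0,-1)$ from every starting point.

\section{Sharpness}

In the planar example, a specially chosen step would land exactly on the origin, after which the original rule escapes. One might thus hope that suitable step sizes always exist, in the spirit of \cite[Theorem 2]{CGGD}. They do not.

\begin{theorem}\label{thm:trap}
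For all $\rho>1$ and $\varepsilon>0$ there are a strongly convex $C^\infty$ loss on $\mathbb{R}^3$ with Lipschitz gradient, a compact region $F$ containing its unconstrained minimiser, and $c>0$ with the following property. For every $w_0\in(\mathbb{R}^2\setminus\{0\})\times\{0\}$ and every sequence of step sizes, the iterates of the original rule have unique nearest points and satisfy $R(w_j)\ge c$ for all $j$.
\end{theorem}

The order in Theorem \ref{thm:main}(ii) is also the best possible for the update \eqref{eq:update}, even when the step sizes are chosen with full knowledge of the problem.

\begin{Proposition}\label{prop:lower}
Let $K\ge1$ and $\mu=\min\{1,\rho-1\}$. There are a loss on $\mathbb{R}^2$ with $M=1$ and $|L|\le3$, a line $F$ and $w_0\in F$ such that all choices of $\eta_j>0$ and $s_j\in\{0,1\}$ give
\[
\frac1K\sum_{j<K}R(w_j)^2\ge\frac14\Big(\frac{\mu}{2K}\Big)^{2/3}.
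\]
\end{Proposition}

Both statements are proved in Appendix \ref{app:sharp}. The starting points in Theorem \ref{thm:trap} form a null set, and Proposition \ref{prop:lower} concerns the average residual rather than the best iterate.

\section{Further Results}

The tolerance can be dispensed with on regular regions. The region $F$ has positive reach if there is a $\kappa\ge0$ with $\ip{\xi}{y-q}\le\kappa\|\xi\|\|y-q\|^2$ for all $q,y\in F$ and $\xi\in\mathcal N(q)$. Standard examples are convex regions, and compact regions given by $C^2$ constraints with the Mangasarian--Fromovitz qualification.

\begin{Proposition}\label{prop:reach}
Let Assumption \ref{ass} hold, let $F$ be compact with positive reach, and use the original rule. If $\sum_{j<K}h_j^2\le S$, then $\sum_{j<K}h_jR(w_j)^2$ is bounded by a constant depending only on $L,F,w_0,\varepsilon,\rho,S$. If $\sum_jh_j=\infty$ and $\sum_jh_j^2<\infty$, then $R(w_j)\to0$.
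\end{Proposition}

Networks are usually trained on mini-batches. A wider tolerance covers this case on every closed region, without a growing batch size.

\begin{Proposition}\label{prop:stoch}
Let Assumption \ref{ass} hold. In \eqref{eq:update} and in $m_j$, replace $g_j$ by an estimate $\hat g_j$ whose conditional mean given the past (including $p_j$) is $g_j$, and with $\|\hat g_j\|\le G$ for a constant $G\ge\varepsilon$. Let $\eta_j\in(0,1]$ be deterministic and non-increasing, with $\sum_j\eta_j=\infty$ and $\sum_j\eta_j^{3/2}<\infty$. Set $s_j=1$ if and only if $d_j>\rho G\sqrt{\eta_j}$. Then $\mathbb{E}\sum_j\eta_jR(w_j)^2<\infty$, and $R(w_j)\to0$ almost surely.
\end{Proposition}

The proofs (Appendix \ref{app:further}) adapt two known tools: the Moreau envelope argument of Davis and Drusvyatskiy \cite{DD}, and the smoothing of a non-convex term as in \cite{MT}.

\section{Conclusion}

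The original \texttt{CGGD} update can always be made to reach the feasible region, but on irregular regions no choice of step sizes need lead to a stationary point. Skipping the constraint step when it would overshoot is enough to obtain stationarity on every closed region, at the best mean square rate that the update allows. As in \cite{CGGD}, the analysis assumes a Lipschitz gradient and the exact direction of a shortest path. Approximate directions are not covered, and the stationary points that are found need not be local minimisers.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $a_j=s_j\rho h_j$ and $r_j=d_j+2h_j$. Then $w_{j+1}=w_j-a_j\nu_j-\eta_jg_j$ and $\eta_j\|g_j\|\le h_j$. Under the tolerant rule, $a_j\le d_j$. The first lemma controls the distance to $F$.

\begin{Lemma}\label{lem:dist}
Under either rule, $d_{j+1}\le d_j-(\rho-1)h_j$ if $d_j>\beta h_j$, and $d_{j+1}\le(\beta+1)h_j$ otherwise. Moreover,
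\[
(\rho-1)\sum_{j<K}h_jd_j^2\le d_0^3+2(\beta+1)^3\sum_{j<K}h_j^3 .
\]
\end{Lemma}
\begin{proof}
The first two claims follow from
\begin{equation}\label{eq:dist}
d_{j+1}\le\|w_{j+1}-p_j\|\le|d_j-a_j|+\eta_j\|g_j\|.
\end{equation}
Consequently, $d_{j+1}^3-d_j^3+(\rho-1)h_jd_j^2$ is at most $0$ in the first case, and at most $((\beta+1)^3+(\rho-1)\beta^2)h_j^3\le2(\beta+1)^3h_j^3$ in the second. Summing over $j$ gives the last claim.
\end{proof}

The loss oscillates along the iterates, so it is replaced by the following function.

\begin{Definition}[Largest loss on the touching ball]
With $B[w,t]$ the closed ball of radius $t$ around $w$, let
\[
V(w)=\max\{L(y)\mid y\in B[w,d(w)]\}.
\]
\end{Definition}

The Lipschitz continuity of $\nabla L$ gives
\begin{equation}\label{eq:VL}
L(w)\le V(w)\le L(w)+\|\nabla L(w)\|\,d(w)+\tfrac M2d(w)^2 .
\end{equation}
The next lemma is the central estimate. It shows that $V$ decreases up to an error of third order.

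\begin{Lemma}\label{lem:descent}
Under the tolerant rule, for each $j$ there is a $q_j\in F\cap B[w_j,r_j]$ with
\[
V(w_{j+1})\le V(w_j)-\tfrac14\eta_j\sigma(q_j)^2+5M^2\eta_jr_j^2 .
\]
\end{Lemma}
\begin{proof}
The index $j$ is dropped. For $t\in[0,\eta]$ let $z_t=w-a\nu-tg$ and $\delta(t)=d(z_t)$. The function $\delta$ is $\|g\|$-Lipschitz. Also $\delta(0)=d-a$, because $z_0$ lies on the segment from $w$ to $p$. Hence
\begin{equation}\label{eq:balls}
B[z_0,\delta(0)]\subseteq B[w,d],\qquad B[z_t,\delta(t)]\subseteq B[w,r].
\end{equation}
Choose $u$ with $\|u\|\le1$ and $V(z_\eta)=L(z_\eta+\delta(\eta)u)$, taking $u=0$ if $\delta(\eta)=0$. Put $y_t=z_t+\delta(t)u$. Then $L(y_0)\le V(w)$ and $L(y_\eta)=V(w_{j+1})$. Moving $y_\eta$ towards $z_\eta$ cannot increase $L$, so $\ip{\nabla L(y_\eta)}{u}\ge0$. By \eqref{eq:balls},
\[
\|\nabla L(y_t)-g\|\le Mr,\qquad \ip{\nabla L(y_t)}{u}\ge-2Mr .
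\]
Since $t\mapsto L(y_t)$ is Lipschitz, there is a $t\in(0,\eta)$ at which $\delta'=\delta'(t)$ exists and
\begin{equation}\label{eq:mean}
L(y_\eta)-L(y_0)\le\eta\,\ip{\nabla L(y_t)}{\dot y},\qquad \dot y=-g+\delta'u .
\end{equation}
Let $q$ be a nearest point of $z_t$ in $F$. It lies in $B[w,r]$ by \eqref{eq:balls}.

If $\delta'\le0$, put $\xi=0$. As $|\delta'|\le\|g\|$,
\[
\ip{\nabla L(y_t)}{\dot y}\le-\|g\|^2+3Mr\|g\|\le-\tfrac12\|g+\xi\|^2+\tfrac92M^2r^2 .
\]

If $\delta'>0$, then $t$ is not a minimiser of $\delta$, so $\delta(t)>0$. Let $\hat\nu=(z_t-q)/\delta(t)$ and $\xi=\delta'\hat\nu\in\mathcal N(q)$. The function $\tau\mapsto\|z_\tau-q\|-\delta(\tau)$ is non-negative and vanishes at $t$. Thus $\delta'=-\ip{g}{\hat\nu}$, and therefore $\|g+\xi\|^2=\|g\|^2-\delta'^2$. Squaring $\|g+\dot y\|\le\delta'$ gives $2\ip{g}{\dot y}\le-\|g+\xi\|^2-\|\dot y\|^2$. Hence
\[
\ip{\nabla L(y_t)}{\dot y}\le\ip{g}{\dot y}+Mr\|\dot y\|\le-\tfrac12\|g+\xi\|^2+\tfrac12M^2r^2 .
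\]

In both cases $\sigma(q)\le\|g+\xi\|+Mr$, so $\frac12\|g+\xi\|^2\ge\frac14\sigma(q)^2-\frac12M^2r^2$. Substitution in \eqref{eq:mean} proves the claim.
\end{proof}

A summability bound is turned into a limit as follows.

\begin{Lemma}\label{lem:limit}
Suppose that $\|w_{j+1}-w_j\|\le c\,h_j$, $\sum_jh_j=\infty$, $\sum_jh_j^3<\infty$ and $\sum_jh_jR(w_j)^2<\infty$. Then $R(w_j)\to0$.
\end{Lemma}
\begin{proof}
As $R$ is $1$-Lipschitz, $|R(w_{j+1})^3-R(w_j)^3|\le3ch_j(R(w_j)+ch_j)^2$, which is summable. So $R(w_j)$ converges. A positive limit would give $\sum_jh_jR(w_j)^2=\infty$.
\end{proof}

The iterates zigzag near the boundary of $F$, and their path can have infinite length. The last lemma shows that their net displacement over a block of iterations is nevertheless controlled by $V$.

\begin{Lemma}\label{lem:block}
Use the tolerant rule. Let $i<k$ satisfy $T:=\sum_{j=i}^{k-1}\eta_j\le1/(100M)$. Put $D=\max_{i\le j\le k}\|w_j-w_i\|$ and $r=\max_{i\le j<k}r_j$. Then $D\le2r$ or $V(w_k)\le V(w_i)-\frac34MD^2$.
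\end{Lemma}
\begin{proof}
Suppose that $r<D/2$. By \eqref{eq:dist}, $d_j\le r$ for $i\le j\le k$. Let $\Gamma=\|g_i\|$ and $A=\sum_{j=i}^{k-1}a_j$. Since $\|g_j\|\le\Gamma+MD$ and $a_j\le d_j$, summing \eqref{eq:dist} yields $A\le r+T(\Gamma+MD)$. Therefore
\[
D\le A+T(\Gamma+MD)\le \frac D2+\frac{\Gamma+MD}{50M}.
\]
It follows that $\Gamma\ge24MD>0$ and
\begin{equation}\label{eq:time}
\frac A\Gamma+T\le\frac1{48M}+\frac{49}{24}\,T\le\frac1{24M}.
\end{equation}

Let $z$ run along the polygonal path from $w_i$ to $w_k$ which, in iteration $j$, first has velocity $-\nu_j$ for a time $a_j$ and then velocity $-g_j$ for a time $\eta_j$. Put $e=g_i/\Gamma$ and $y=z+d(z)e$, and let $y_j=w_j+d_je$. During iteration $j$ the point $y$ lies in $B[w_j,r]\subseteq B[w_i,\frac32D]$. On a constraint segment, $\dot y=-(\nu_j+e)$, so $\ip{g_i}{\dot y}=-\frac\Gamma2\|\dot y\|^2$. On a gradient segment, $\|g_j+\dot y\|\le\|g_j\|$ almost everywhere, so $\ip{g_j}{\dot y}\le-\frac12\|\dot y\|^2$. Both $g_i$ and $g_j$ are within $\frac32MD$ of $\nabla L(y)$.

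Let $\ell$ be the length of the path of $y$. Let $I$ be the integral of $\Gamma\|\dot y\|^2$ over the constraint segments plus the integral of $\|\dot y\|^2$ over the gradient segments. The Cauchy--Schwarz inequality and \eqref{eq:time} give $I\ge24M\ell^2$. Furthermore $D\le\ell+r$, and so $D\le2\ell$. Thus
\[
L(y_k)-L(y_i)\le-\tfrac12I+\tfrac32MD\ell\le-9M\ell^2\le-\tfrac94MD^2 .
\]
Finally, $L(y_i)\le V(w_i)$. Every $y'\in B[w_k,d_k]\subseteq B[w_i,\frac32D]$ satisfies $\ip{g_i}{y'-y_k}\le0$ and $\|y'-y_k\|\le2r\le D$. Hence $V(w_k)\le L(y_k)+\frac32MD^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The bound is clear for $j=0$. If it holds for $j$, then Lemma \ref{lem:dist} gives $d_{j+1}\le\max\{d_0-(\rho-1)\sum_{i\le j}h_i,(\beta+1)h_j\}$. The last entry is at most $(\beta+\rho)h_{j+1}$.

(ii) Let $C$ denote constants with the dependence allowed for $B$. Lemma \ref{lem:dist} gives $\sum_{j<K}h_jr_j^2\le C$. Assumption \ref{ass} implies the standard bound $\|\nabla L\|^2\le2M(L-\inf L)$, so $V(w_0)-\inf L\le C$ by \eqref{eq:VL}. As $\eta_j\le h_j/\varepsilon$, summing Lemma \ref{lem:descent} shows that
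\[
L(w_k)-\inf L+\tfrac14\sum_{j<k}\eta_j\sigma(q_j)^2\le C\qquad\text{for all }k\le K .
\]
In particular $m_k\le C$, and therefore $\sum_{j<K}h_j\sigma(q_j)^2\le C$. The claim follows from $R(w_j)\le r_j+\sigma(q_j)$.

(iii) Since $\|w_{j+1}-w_j\|\le(1+\rho)h_j$, part (ii) and Lemma \ref{lem:limit} give $R(w_j)\to0$, and thus $d_j\to0$. The sequence $V(w_j)$ is bounded from below and its increases are summable, so it has a limit $L^*$. The gradients $g_j$ are bounded, so \eqref{eq:VL} gives $L(w_j)\to L^*$.

(iv) The KL argument of \cite{ABS} is applied to blocks of iterations with summable errors, in the manner of \cite{Tadic,LMQ}. Now $C$ denotes constants independent of the indices, and all indices are taken sufficiently large. Part (i), applied to a tail of the sequence, gives $r_j\le Ch_j$. By Lemma \ref{lem:descent}, for a suitable $c_0$ the numbers $Z_j=V(w_j)-L^*+c_0\sum_{i\ge j}h_i^3$ satisfy
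\begin{equation}\label{eq:Z}
Z_{j+1}\le Z_j-\tfrac14\eta_j\sigma(q_j)^2 ,
\end{equation}
and so they decrease to $0$. Since $V(w_j)-L(q_j)\le Cr_j$ and $\sum_{i\ge j}h_i^3\le h_j\sum_ih_i^2$, there is a $c_1$ with
\begin{equation}\label{eq:ZL}
Z_j\le L(q_j)-L^*+c_1h_j .
\end{equation}
The accumulation points form a compact subset of $F$ on which $L=L^*$, and $q_j$ approaches this set. Cover it by finitely many neighbourhoods on which \eqref{eq:KL} holds, and let $\varphi$ be the sum of the corresponding functions. Then $\varphi'(L(q_j)-L^*)\sigma(q_j)\ge1$ whenever $L(q_j)>L^*$.

Because $m_j$ is bounded, $\eta_j\to0$ and $\sum_j\eta_j=\infty$. A tail of the indices can thus be split into blocks $[j_l,j_{l+1})$ on each of which the sum of the $\eta_j$ lies between $1/(200M)$ and $1/(100M)$. Put
\[
W_l=Z_{j_l},\qquad x_l=\sqrt{W_l-W_{l+1}},\qquad \bar h_l=h_{j_l}.
\]
Choose $\theta\in(0,1)$ with $\gamma(1+\theta)>1$. On block $l$ one has $h_j\ge\bar h_{l+1}$ and $h_j\ge\varepsilon\eta_j$. Hence $\sum_l\bar h_{l+1}^\theta\le C\sum_jh_j^{1+\theta}<\infty$. By Lemma \ref{lem:block},
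\[
\max_{j_l\le j\le j_{l+1}}\|w_j-w_{j_l}\|\le C(\bar h_l+x_l).
\]
It therefore suffices to show that $\sum_lx_l<\infty$. This is clear if some $W_l$ is zero, so assume that none is.

Let $\psi(t)=2\varphi(t/2)+t^{1-\theta}$. By \eqref{eq:Z}, block $l$ contains an index $j$ with $\sigma(q_j)\le Cx_l$. If $W_{l+1}>2c_1\bar h_l$, then \eqref{eq:ZL} gives $L(q_j)-L^*\ge W_{l+1}/2$. Since $\varphi'$ is non-increasing, this implies $1/\psi'(W_{l+1})\le\sigma(q_j)$. Otherwise, $1/\psi'(W_{l+1})\le W_{l+1}^\theta/(1-\theta)\le C\bar h_l^\theta$. With $\Delta_l=\psi(W_{l+1})-\psi(W_{l+2})$, the concavity of $\psi$ gives in both cases
\[
x_{l+1}^2\le\frac{\Delta_l}{\psi'(W_{l+1})}\le C\Delta_l\,(x_l+\bar h_l^\theta),
\qquad\text{so}\qquad 2x_{l+1}\le C\Delta_l+x_l+\bar h_l^\theta .
\]
The $\Delta_l$ telescope, so summation yields $\sum_lx_l<\infty$. Hence $w_j$ converges, and its limit is feasible and stationary by (iii).
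\end{proof}

\section{Proofs of Theorem \ref{thm:trap} and Proposition \ref{prop:lower}}\label{app:sharp}

For Theorem \ref{thm:trap}, a rotationally symmetric analogue of the planar example is given a small twist. The iterates then remain in a plane, and no update direction points at the only feasible point of that plane.

\begin{proof}[Proof of Theorem \ref{thm:trap}]
Write points as $(z,y)\in\mathbb{R}^2\times\mathbb{R}$ and let $(r,\theta)$ be polar coordinates of $z\ne0$. Subscripts $r$ and $\theta$ denote partial derivatives. Put $\Lambda=r+1/r$ and $a=\alpha e^{-\Lambda}$, where $\alpha>0$ is small.

The symbol $O_k$ denotes a smooth function of $z\neq0$ such that the function and each of its derivatives is bounded by $C\Lambda^Ca^k$. Here $C$ may depend on the derivative, but not on $z$ or $\alpha$. For every $C$ one has $\sup_z\Lambda^Ca\to0$ as $\alpha\to0$. Hence, for small $\alpha$, a term $O_{k+1}$ is smaller than any prescribed bound $c\Lambda^{-C}a^k$, and $(1+v)^t=1+tv+O_2$ if $v=O_1$. Moreover, a function $O_1$ extends smoothly to $z=0$, where all its derivatives vanish, and its $C^2$-norm tends to $0$ with $\alpha$.

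\emph{Step 1: functions on the plane.} Define
\begin{gather*}
\bar m=\sqrt{1+r^2},\qquad \bar\delta(r)=\int_0^r\sqrt{1-\frac{1}{\rho^2(1+t^2)}}\,dt,\qquad
\chi=\frac{\rho\bar m^2}{r}+\frac{\rho^2\bar m^3\bar\delta'}{r^2}\ge2,\\
f=a\cos(\theta-r),\qquad Q=-\rho(\chi f_r+\rho f)f_\theta .
\end{gather*}
Since $f_r=a'\cos(\theta-r)+a\sin(\theta-r)$ and $f_\theta=-a\sin(\theta-r)$, the mean of $Q$ over $\theta$ is $\bar Q=\rho\chi a^2/2\ge a^2$. The function $u=\int_0^\theta(\bar Q-Q)\,d\theta$ is $2\pi$-periodic in $\theta$ and is $O_2$. Put
\[
\delta=\bar\delta+f,\qquad \ell=\tfrac12r^2-\rho\bar mf+u,\qquad \zeta=\rho^2(1-\|\nabla\delta\|^2).
\]
Then
\[
\zeta=\bar m^{-2}-2\rho^2\bar\delta'f_r+O_2,\qquad \|\nabla\ell\|=r-\rho(\bar mf)_r+O_2 .
\]
Let $c_*=\bar\delta'(0)=\sqrt{1-\rho^{-2}}$. For small $\alpha$ it follows that $0<\zeta<1$ and $c_*r/2\le\delta<r$. Define $m=\|\nabla\ell\|/\sqrt{1-\zeta}$ and $b=m\sqrt\zeta$. By construction,
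\begin{equation}\label{eq:unit}
\|\nabla\ell\|^2+b^2=m^2,\qquad \|\nabla\delta\|^2+\frac{b^2}{\rho^2m^2}=1 .
\end{equation}
Expanding with $1-\bar m^{-2}=r^2/\bar m^2$ and $\bar m\bar m'=r$ gives $m=\bar m-\chi f_r-\rho f+O_2$ and $b=1+O_1$. Consequently, for small $\alpha$ and all $z\ne0$,
\begin{equation}\label{eq:twist}
\ell_\theta+\rho m\delta_\theta=u_\theta+\rho(m-\bar m)f_\theta=\bar Q+O_3>0 .
\end{equation}

\emph{Step 2: the loss and the region.} Let
\[
L(z,y)=\ell(z)+y+\tfrac12y^2+(b(z)-1)\sin y .
\]
This is a smooth and $C^2$-small perturbation of $\frac12\|z\|^2+y+\frac12y^2$, so it is strongly convex with Lipschitz gradient. One has $\nabla L(0,y)=(0,1+y)$, so the minimiser is $(0,-1)$. For $z\neq0$, the gradient $\nabla L(z,0)=(\nabla\ell,b)$ has norm $m\ge b\ge\frac12$. Multiplying $L$ by a positive constant only rescales $\sigma$ and the vector $\nabla L+\rho\|\nabla L\|\nu$, so it suffices to treat $\varepsilon\le\frac12$.

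By \eqref{eq:unit}, $\nu(z)=(\nabla\delta,-b/(\rho m))$ is a unit vector. Put $p(z)=(z,0)-\delta(z)\nu(z)$ and
\[
F=\overline{\{p(z)\mid z\neq0\}}\ \cup\ \big(\{0\}\times[-1,1]\big).
\]
Explicitly,
\begin{equation}\label{eq:p}
p(z)=\Big((r-\bar\delta\bar\delta')\frac zr,\ \frac{\bar\delta}{\rho\bar m}\Big)+O_1 .
\end{equation}
This is bounded because $0\le1-\bar\delta'\le\bar m^{-2}$. Hence $F$ is compact.

\emph{Step 3: nearest points.} The function $\Psi=\|z\|^2-\delta^2$, with $\delta(0)=0$, is $C^1$ on the plane. The Hessian of $\frac12(r^2-\bar\delta^2)$ has the eigenvalues $1-\bar\delta'^2-\bar\delta\bar\delta''$ and $1-\bar\delta\bar\delta'/r$. Both are at least $\rho^{-2}\bar m^{-4}$, since $\bar\delta\le r\bar\delta'$, $1-\bar\delta'^2=\rho^{-2}\bar m^{-2}$ and $\bar\delta'\bar\delta''=r\rho^{-2}\bar m^{-4}$. As $\delta^2=\bar\delta^2+O_1$, the function $\Psi$ is strictly convex for small $\alpha$. Expanding the square shows, for all $z$ and all $z'\ne0$, that
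\begin{equation}\label{eq:bregman}
\|(z,0)-p(z')\|^2-\delta(z)^2=\Psi(z)-\Psi(z')-\ip{\nabla\Psi(z')}{z-z'} .
\end{equation}
The right-hand side is continuous, is positive for $z'\neq z$, and does not decrease as $z'$ moves away from $z$ along a ray. So it is bounded away from $0$ for $z'$ outside any neighbourhood of $z$. The segment in $F$ has distance $r>\delta(z)$ from $(z,0)$ when $z\ne0$. Thus $p(z)$ is the unique nearest point of $(z,0)$, the distance is $\delta(z)$, and the direction is $\nu(z)$.

\emph{Step 4: the iterates.} At $(z,0)$ with $z\neq0$, the original rule subtracts a multiple of
\[
\nabla L+\rho m\nu=(\nabla\ell+\rho m\nabla\delta,\ 0).
\]
By \eqref{eq:twist}, the first component is not parallel to $z$. For every step size, the next iterate is therefore again of the form $(z',0)$ with $z'\neq0$.

\emph{Step 5: the residual.} By \eqref{eq:bregman} with $z=0$, every point of $F$ near the origin lies on the segment or equals $p(z)$ with $z$ small. A proximal normal at $q$ is orthogonal to each $C^1$ curve in $F$ that passes through $q$. On the segment this gives $\sigma(0,y)\ge1+y$ for $|y|<1$. At $p(z)$, use the curve obtained by varying $r$. By \eqref{eq:p}, its velocity is $(\rho^{-2}z/r,\ c_*/\rho)+o(1)$ as $z\to0$, with norm $1/\rho+o(1)$. Since $\nabla L(p(z))\to(0,1)$, it follows that $\sigma(p(z))\ge c_*-o(1)$. Hence $R(0,0)>0$. Finally, $R(z,0)\ge\max\{c_*r/2,\ R(0,0)-r\}$, which has a positive lower bound on the plane.
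\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\delta=(\mu/(2K))^{1/3}\le1$, $L(x,y)=\sin(\delta x)+\arctan y$, $F=\{y=0\}$ and $w_0=(0,0)$. Then $\sigma(x,0)=\delta|\cos\delta x|$ is $1$-Lipschitz in $x$, so
\[
R(x,y)\ge\max\{|y|,\ \delta|\cos\delta x|\}.
\]
As $m_j\ge1/(1+y_j^2)$, each step satisfies $|y_{j+1}-y_j|\ge\mu\eta_j/(1+y_j^2)$. Therefore
\[
|x_{j+1}-x_j|\le\eta_j\delta\le\frac\delta\mu(1+y_j^2)(|y_j|+|y_{j+1}|).
\]
Suppose that $\sum_{j<K}R(w_j)^2<K\delta^2/4$. Then $Y=\sum_{j<K}y_j^2<K\delta^2/4$, and for all $j<K$,
\[
\delta|x_j|\le\frac{\delta^2}\mu\big(2\sqrt{KY}+2Y^{3/2}\big)\le\frac1\mu\Big(K\delta^3+\frac14(K\delta^3)^{3/2}\delta^{1/2}\Big)<1 .
\]
Thus $R(w_j)\ge\delta\cos1>\delta/2$ for all $j<K$, which contradicts the supposition.
\end{proof}

\section{Proofs of Propositions \ref{prop:reach} and \ref{prop:stoch}}\label{app:further}

\begin{proof}[Proof of Proposition \ref{prop:reach}]
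Take $\beta=\rho$. By Lemma \ref{lem:dist}, both $d_j$ and $\sum_{j<K}h_jd_j^2$ are bounded in terms of $d_0,\rho,S$. As $F$ is compact, $m_j\le G$ for a constant $G$. Let $\lambda=M+8\rho G\kappa+2$ and
\[
E(w)=\min_{y\in F}\big(L(y)+\tfrac\lambda2\|y-w\|^2\big).
\]
Let $y_j$ attain $E(w_j)$ and put $t_j=\|w_j-y_j\|\ge d_j$. Minimality and the Lipschitz continuity of $\nabla L$ give $\lambda(w_j-y_j)-\nabla L(y_j)\in\mathcal N(y_j)$. Hence $R(w_j)\le(1+\lambda)t_j$.

Comparison with $p_j$ gives $L(y_j)+\frac\lambda2t_j^2\le L(w_j)+m_jd_j+\lambda d_j^2$, and so
\[
\ip{g_j}{w_j-y_j}\ge L(w_j)-L(y_j)-\tfrac M2t_j^2\ge\tfrac{\lambda-M}2t_j^2-m_jd_j-\lambda d_j^2 .
\]
Positive reach and $\|y_j-p_j\|\le2t_j$ give $\ip{\nu_j}{w_j-y_j}\ge d_j-4\kappa t_j^2$. Together these yield $\ip{g_j+\rho m_j\nu_j}{w_j-y_j}\ge t_j^2-\lambda d_j^2$. Using $y_j$ as a candidate for $E(w_{j+1})$ now shows that
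\[
E(w_{j+1})\le E(w_j)-\lambda\eta_j(t_j^2-\lambda d_j^2)+\tfrac\lambda2(1+\rho)^2h_j^2 .
\]
Summation, with $h_j/G\le\eta_j\le h_j/\varepsilon$ and $E\ge\inf L$, proves the first claim. Lemma \ref{lem:limit} gives the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stoch}]
Let $\tau_j=\rho G\sqrt{\eta_j}$, and let $C$ denote deterministic constants. The constraint step has length at most $\rho G\eta_j\le\tau_j$, and $\|w_{j+1}-w_j\|\le C\eta_j$. As in \eqref{eq:dist}, $d_{j+1}\le d_j-(\rho-1)\varepsilon\eta_j$ if $d_j>\tau_j$, and $d_{j+1}\le d_j+G\eta_j$ otherwise. In both cases
\[
d_{j+1}^2\le d_j^2-(\rho-1)\varepsilon\eta_jd_j+C\eta_j^{3/2}.
\]
Hence $d_j\le C$ and $\sum_j\eta_jd_j\le C$.

Let $k_j(x)=\|x\|$ for $\|x\|\ge\tau_j$, and $k_j(x)=(\|x\|^2+\tau_j^2)/(2\tau_j)$ otherwise. Its gradient $x/\max\{\|x\|,\tau_j\}$ is $1/\tau_j$-Lipschitz, and $k_{j+1}\le k_j$. The minimum $H_j(w)=\min_{q\in F}k_j(w-q)$ is attained at the nearest points of $w$, and $0\le H_j\le d+\tau_j$. With $\xi_j=\min\{1,d_j/\tau_j\}\nu_j$,
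\[
H_{j+1}(w_{j+1})\le k_j(w_{j+1}-p_j)\le H_j(w_j)+\ip{\xi_j}{w_{j+1}-w_j}+C\eta_j^{3/2}.
\]
Put $U_j=L(w_j)+\|g_j\|H_j(w_j)$ and $b_j=g_j+\|g_j\|\xi_j$. From $\|g_j\|\le G$, $\|g_{j+1}-g_j\|\le C\eta_j$ and $H_{j+1}(w_{j+1})\le d_j+C\tau_j$ it follows that
\[
U_{j+1}\le U_j+\ip{b_j}{w_{j+1}-w_j}+C(\eta_j^{3/2}+\eta_jd_j).
\]
If $s_j=1$, then $\xi_j=\nu_j$ and so $\ip{b_j}{\nu_j}\ge0$. Moreover, $\|b_j-g_j\|\le\|g_j\|$ implies $\ip{b_j}{g_j}\ge\frac12\|b_j\|^2$. The conditional mean of $\ip{b_j}{w_{j+1}-w_j}$ is therefore at most $-\frac12\eta_j\|b_j\|^2$. Since $U_j\ge\inf L$, summation gives $\mathbb{E}\sum_j\eta_j\|b_j\|^2<\infty$.

Finally, $\|g_j\|\xi_j\in\mathcal N(p_j)$, so $R(w_j)\le(1+M)d_j+\|b_j\|$. This proves the first claim. The second follows from Lemma \ref{lem:limit}, applied to almost every trajectory with $\eta_j$ in place of $h_j$.
\end{proof}

\end{document}
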